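\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{prf}{Proof}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\title{A Mirror Image of the Bukh--Cox Regime:\\ A Second Gap for Equiangular Tight Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Equiangular tight frames (ETFs) are the packings of $n$ lines in $d$ dimensions that meet the Welch bound. In complex space, very few sizes are known to be impossible for them. One forbidden range lies just above $n=d$, where the Bukh--Cox bound overtakes the Welch bound. In this paper, we show that this range has a mirror image near $n=d^2$. We prove that if $n$ vectors form an ETF in $\C^d$ and $m=d^2+1-n$ satisfies $1<m<1.1d$, then exactly $m$ lines are unbiased to all of these vectors, and those lines again form an ETF. Consequently, for $d\geq111$ there is no complex ETF with $d^2-d-\sqrt d<n<d^2-d$, apart from one possible value of $n$ when $d$ is a product of two consecutive integers. This is a second gap, below the Singer--Zauner gap that was discovered last year.
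\end{abstract}

\section{Introduction}
The \textit{line packing problem} asks for $n$ unit vectors $X=\{x_i\}_{i=1}^n$ in $\C^d$ whose coherence
\[
\mu(X):=\max_{i\neq j}|x_i^*x_j|
\]
is as small as possible. For $n\geq d$, the Welch bound \cite{Wel} gives $\mu(X)^2\geq\frac{n-d}{d(n-1)}$. Equality holds precisely when $X$ is an \textit{equiangular tight frame} (ETF), meaning that $\sum_i x_ix_i^*=\frac ndI$ and $|x_i^*x_j|$ is the same for all $i\neq j$. Deciding which sizes admit an ETF is a basic problem in the area; see \cite{FM} for a survey.

While constructions abound, obstructions are scarce in the complex case. Gerzon's bound gives $n\leq d^2$. Next, an ETF of $d+k$ vectors in $\C^d$ with $k\geq1$ has a \textit{Naimark complement}, which is an ETF of $d+k$ vectors in $\C^k$ \cite{STDH}. This rules out the regime
\begin{equation}\label{eq:bc}
n=d+k,\qquad k\geq2,\qquad k^2<d+k.
\end{equation}
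Here, Bukh and Cox \cite{BC} found a stronger lower bound on coherence, which Magsino, Mixon and Parshall \cite{MMP} later derived from a Delsarte-style linear program. The latter authors point out that avoiding these two obstructions does not guarantee an ETF, and cite Sz\"oll\H{o}si's exclusion of $(d,n)=(3,8)$ \cite{Szo}. Last year, Fickus, Jasper and Mixon \cite{FJM} extended that example to the \textit{Singer--Zauner gap}: no ETF has
\[
d^2-d+1<n<d^2.
\]
To our knowledge, these conditions and their Naimark images are the only ones known.

We obtain more from a second notion of complement. Call unit vectors $x,y\in\C^d$ \textit{unbiased} if $|x^*y|^2=1/d$. Our main result (Theorem~\ref{thm:main}) implies that if $X$ is an ETF of $n$ vectors in $\C^d$ and
\[
1<m:=d^2+1-n<1.1d,
\]
then the lines unbiased to all of $X$ form an ETF of exactly $m$ vectors in $\C^d$. Whereas the Naimark complement fixes the number of vectors, this complement fixes the dimension. It exhibits the Singer--Zauner gap as the reflection of the trivial fact that a frame has at least $d$ vectors. Reflecting the Bukh--Cox regime \eqref{eq:bc} produces a new gap. For $d\geq111$, no complex ETF has
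\[
d^2-d-\sqrt d<n<d^2-d,
\]
except possibly when $d=k^2-k$ and $n=d^2-d+1-k$. Part of this gap is already present for $d\geq21$, where we exclude $n=d^2-d-1$.

Several earlier results are close to ours. Bodmann and Haas \cite{BH} paired Singer's ETF of $d^2-d+1$ vectors with an unbiased basis to obtain an optimal packing and a weighted $2$-design, and our case $m=d$ shows that every ETF of this size has such a partner. Our theorem applies more generally to mutually unbiased ETFs in the sense of Fickus and Mayo \cite{FMa}, and so it contains Weiner's theorem \cite{Wei} that $d$ mutually unbiased bases extend to $d+1$. The flat maps that we use are complex counterparts of the residual tensors with which Djaljapayan, Liao and Yu \cite{DLY} complete real equiangular systems near Gerzon's bound. Their rank inequality fails over $\C$ (see Section~\ref{sec:dual}), and our proof is analytic instead. It treats the residual as a nearly idempotent completely positive map, a viewpoint suggested by \cite{CE,Kit}.

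We begin by encoding the unbiased lines as the rank-one matrices in an $m$-dimensional space $W$. We then show that a quartic associated with $W$ has exactly $m$ local maxima on projective space, each of which nearly lies in $W$. A rigidity estimate upgrades ``nearly'' to ``exactly.'' The new gaps are derived in the last section.

\section{The Flatness Lemma}
Fix $d\geq2$. We equip matrices with the inner product $\langle R,S\rangle=\tr(R^*S)$ and its norm $\|\cdot\|$. We write $\|\cdot\|_{\mathrm{op}}$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector. Orthonormal bases count as ETFs. Two sets of unit vectors are unbiased if every member of one is unbiased to every member of the other.

Every self-adjoint linear map $\Theta$ on $\C^{d\times d}$ that preserves Hermitian matrices can be written as
\[
\Theta(R)=\sum_{a,b}H_{ab}\tr(A_aR)A_b
\]
with each $A_a$ Hermitian and $H$ real symmetric. We say such a map is \textit{flat} if
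\[
\Theta(uv^*)z=\Theta(zv^*)u\qquad\text{for all }u,v,z\in\C^d.
\]
Flat maps form a real vector space, which contains $R\mapsto R+\tr(R)I$ and every $R\mapsto\tr(xx^*R)xx^*$. For any representation as above, flatness says that $\sum_{a,b}H_{ab}A_a\otimes A_b$ vanishes on antisymmetric tensors, or equivalently, that
\begin{equation}\label{eq:kraus}
\Theta(R)=\sum_{a,b}H_{ab}A_aRA_b.
\end{equation}
Comparing the two expressions for a flat $\Theta$ gives
\begin{equation}\label{eq:swap}
v^*\Theta(uu^*)v=\langle uv^*,\Theta(uv^*)\rangle.
\end{equation}

\begin{lemma}\label{lem:flat}
Let $X_1,\ldots,X_r$ be pairwise unbiased ETFs in $\C^d$ of sizes $n_1,\ldots,n_r$, and put
\[
m:=d^2-\sum_{s=1}^r(n_s-1),\qquad\kappa:=\frac{m-d}{d(d-1)}.
\]
There is an $m$-dimensional real space $W$ of Hermitian matrices with $I\in W$ such that
\begin{enumerate}
\item[(i)] a unit vector $y$ is unbiased to every $X_s$ if and only if $yy^*\in W$, and
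\item[(ii)] if $\Pi$ is the orthogonal projection onto $W+\mathrm{i}W$, then $\Phi(R):=\Pi R+\kappa\tr(R)I$ is flat.
\end{enumerate}
\end{lemma}

\begin{prf}
The matrices $xx^*-I/d$ with $x\in X_s$ sum to zero and form a regular simplex. Thus, they span a space $V_s$ of traceless matrices of dimension $n_s-1$. Their frame operator is $c_s\Pi_s$, where $\Pi_s$ projects onto $V_s+\mathrm{i}V_s$ and $c_s=1-\mu(X_s)^2=\frac{n_s(d-1)}{d(n_s-1)}$. It follows that
\begin{equation}\label{eq:frameop}
\frac1{c_s}\sum_{x\in X_s}\tr(xx^*R)xx^*=\Pi_sR+\frac{n_s-1}{d(d-1)}\tr(R)I.
\end{equation}
Unbiasedness means that the spaces $V_s$ are pairwise orthogonal. Let $W$ be the orthogonal complement of their sum among Hermitian matrices. Then (i) is immediate. Subtracting the flat maps \eqref{eq:frameop} from $R\mapsto R+\tr(R)I$ leaves $\Phi$, which proves (ii). \qed
\end{prf}

We also need a second derivative test, in the style of Otsuki's lemma from submanifold geometry \cite{Ots}.

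\begin{lemma}\label{lem:second}
Let $\Theta$ be flat, and let $u$ be a local maximizer of $F(u):=\langle uu^*,\Theta(uu^*)\rangle$ on the unit sphere. Then $A:=\Theta(uu^*)$ satisfies $Au=F(u)u$, and its eigenvalues on $u^\perp$ are at most $F(u)/2$.
\end{lemma}

\begin{prf}
Take a unit vector $v\perp u$ and expand $F$ at $(u+sv)/\sqrt{1+|s|^2}$ for small $s\in\C$. The linear term is $4\operatorname{Re}(s\,u^*Av)$, and so $u^*Av=0$. By \eqref{eq:swap}, the average of the quadratic term over the phase of $s$ equals $(4v^*Av-2F(u))|s|^2$, which must be nonpositive. \qed
\end{prf}

\section{Counting Local Maxima}
Throughout this section, $W$ and $\Phi$ are as in Lemma~\ref{lem:flat}, and $1<m<1.1d$. Put
\[
\rho:=1+\kappa d=\frac{m-1}{d-1}>0.
\]
Let $A_1=\sqrt{\rho/d}\,I$, and let $A_2,\ldots,A_m$ be an orthonormal basis for the traceless part of $W$. By \eqref{eq:kraus},
\[
\Phi(R)=\sum_{j=1}^m\tr(A_jR)A_j=\sum_{j=1}^mA_jRA_j.
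\]
In particular, $\Phi$ preserves the semidefinite order. From the definition of $\Phi$, we also have
\begin{equation}\label{eq:square}
\sum_jA_j^2=\Phi(I)=\rho I,\quad \Phi^2(R)=\Phi(R)+\kappa\rho\tr(R)I.
\end{equation}
On the unit sphere, define
\[
f(u):=\langle uu^*,\Phi(uu^*)\rangle=\|\Pi(uu^*)\|^2+\kappa.
\]
Then $f(u)\leq1+\kappa$, with equality precisely when $uu^*\in W$. We call a local maximizer of $f$ (strict or not) a \textit{peak}, and we identify peaks that differ by a phase.

\begin{lemma}\label{lem:peak}
We have $m\geq d$, and consequently
\begin{equation}\label{eq:small}
0\leq\kappa\leq0.01,\qquad\kappa d\leq0.1,\qquad\kappa m\leq0.11.
\end{equation}
Furthermore, if $u$ is a peak, $P=uu^*$ and $\delta=\|P-\Pi P\|^2$, then $\delta\leq\kappa/35$ and $\Pi P=(1-\delta)P+D$, where
\[
Du=0,\quad-\kappa I\preceq D\preceq\tfrac\kappa4I,\quad\|D\|^2=(1-\delta)\delta.
\]
\end{lemma}

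\begin{prf}
Peaks exist by compactness. Given a peak $u$, write $f=f(u)$ and $A=\Phi(P)\succeq0$. By \eqref{eq:square}, $\tr A=\rho$ and $\|A\|^2=f+\kappa\rho$. Let $\alpha$ be the largest eigenvalue of $A$ on $u^\perp$. Lemma~\ref{lem:second} gives $\alpha\leq f/2$ and
\begin{equation}\label{eq:moment}
f+\kappa\rho-f^2\leq\alpha(\rho-f).
\end{equation}
Thus, $g(f)\geq0$, where $g(x):=x^2/2+(\rho/2-1)x-\kappa\rho$. Also, $\rho/d\leq f\leq\rho$. If $m<d$, then $\kappa<0$, and so
\[
g(\rho/d)=-\frac{\rho^2(d-1)}{2d^2},\qquad g(\rho)=\kappa\rho(d-1)
\]
are both negative, contradicting the convexity of $g$. Hence $m\geq d$. Now $10(m-d)\leq d-1$, and either $m=d$ or $d\geq11$, which gives \eqref{eq:small}. The inequality $g(f)\geq0$ then yields $f\geq2-\rho\geq0.9$, and so $\alpha\leq\rho-f\leq0.2$.

To improve this bound on $\alpha$, extend $e_1=u$ to an orthonormal basis and put $R_i=\Phi(ue_i^*)$. Then
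\[
\sum_{i=1}^dR_iR_i^*=\sum_{j,l}\tr(A_jA_l)A_jPA_l=A+\kappa\rho P.
\]
Since $R_1=A$, we have
\[
B:=A+\kappa\rho P-A^2=\sum_{i\geq2}R_iR_i^*.
\]
For $i\geq2$, the matrix $R_i$ is a traceless member of $W+\mathrm{i}W$, and so $\Phi(R_i)=R_i$. For any vector $z$, Cauchy--Schwarz and \eqref{eq:square} give the Kadison--Schwarz inequality
\[
|R_i^*z|^2=\Big|\sum_jA_jR_i^*A_jz\Big|^2\leq\rho\,z^*\Phi(R_iR_i^*)z.
\]
Summing over $i\geq2$ gives $B\preceq\rho\Phi(B)$. Since $A^2\succeq f^2P$, we also have $B\preceq A+(\kappa\rho-f^2)P$. Therefore,
\[
B\preceq\rho(1+\kappa\rho-f^2)A+\kappa\rho^2I.
\]
Evaluating at an eigenvector in $u^\perp$ for $\alpha$,
\begin{equation}\label{eq:boot}
\alpha-\alpha^2\leq\rho(1+\kappa\rho-f^2)\alpha+\kappa\rho^2.
\end{equation}
By \eqref{eq:moment}, both $f+\kappa\rho-f^2$ and $f(1-f)$ are at most $0.2\alpha$. Hence $1+\kappa\rho-f^2\leq0.2\alpha+0.2\alpha/0.9$, and \eqref{eq:boot} implies
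\[
\alpha(1-1.47\alpha)\leq1.21\kappa.
\]
Using $\alpha\leq0.2$ in the second factor gives $\alpha\leq1.72\kappa\leq0.0172$. Using this bound in turn gives $\alpha\leq1.25\kappa$.

Now $\Pi P=A-\kappa I$ has the stated form, with $D$ between $-\kappa I$ and $\frac\kappa4I$. From $\tr\Pi P=1$ and $\|\Pi P\|^2=1-\delta$, we get $\tr D=\delta$ and $\|D\|^2=(1-\delta)\delta$. Summing $(\lambda+\kappa)(\kappa/4-\lambda)\geq0$ over the eigenvalues of $D$ gives
\[
(1-\delta)\delta\leq d\kappa^2/4\leq\kappa/40.
\]
Since $1-\delta=f-\kappa\geq0.89$, we conclude that $\delta\leq\kappa/35$. \qed
\end{prf}

Given distinct peaks $y_1,y_2,\ldots$, let $\delta_a$ and $D_a$ be as in Lemma~\ref{lem:peak}, and put
\[
Q_a:=y_ay_a^*,\qquad Z_a:=\Pi Q_a,\qquad E_a:=Q_a-Z_a.
\]
Then $E_a=\delta_aQ_a-D_a$ is orthogonal to $W$, and
\begin{equation}\label{eq:E}
\|E_a\|^2=\delta_a,\qquad-\tfrac\kappa4I\preceq E_a\preceq\kappa I.
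\end{equation}
Let $K$, $\Gamma$ and $\Delta$ denote the Gram matrices of $\{Q_a\}$, $\{Z_a\}$ and $\{E_a\}$, respectively. Thus, $K_{ab}=|y_a^*y_b|^2$ and $K=\Gamma+\Delta$.

\begin{lemma}\label{lem:apart}
There are at most $m$ peaks, and $K_{ab}\leq1.3\kappa$ for $a\neq b$. The spectrum of $K$ lies in $[0.857,1.143]$, the spectrum of $\Gamma$ lies in $[0.853,1.143]$, and
\[
\tr\Delta\leq0.0035,\qquad\sum_aQ_a\preceq1.26I.
\]
\end{lemma}

\begin{prf}
Fix $a\neq b$, and put $\tau=K_{ab}<1$ and $\gamma=\Gamma_{ab}$. We may assume $\phi:=1-\delta_a\leq\phi':=1-\delta_b$. By \eqref{eq:swap},
\[
\|\Pi(y_ay_b^*)\|^2=\gamma+\kappa(1-\tau).
\]
Also, $\langle y_ay_b^*,Z_a+Z_b\rangle=(\phi+\phi')y_a^*y_b$ and $\|Z_a+Z_b\|^2=\phi+\phi'+2\gamma$. Cauchy--Schwarz then gives
\[
\tau(\phi+\phi')\leq\big(\gamma+\kappa(1-\tau)\big)\Big(1+\frac{2\gamma}{\phi+\phi'}\Big),
\]
where both factors on the right are nonnegative. By Lemma~\ref{lem:peak}, $\gamma=y_b^*Z_ay_b\leq\phi\tau+\frac\kappa4(1-\tau)$. Writing $\kappa'=\kappa/\phi$, we obtain
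\[
2\tau\leq\big(\tau+\tfrac54\kappa'(1-\tau)\big)\big(1+\tau+\tfrac14\kappa'(1-\tau)\big).
\]
Subtracting $\tau+\tau^2$ and dividing by $1-\tau$ leaves $\tau\leq\kappa'(\frac54+\frac32\tau+\frac5{16}\kappa')$. Since $\phi\geq0.9997$ and $\kappa\leq0.01$, this implies $\tau\leq1.3\kappa$.

For any collection of at most $m+1$ peaks, we now have $\|K-I\|_{\mathrm{op}}\leq1.3\kappa m\leq0.143$ and $\tr\Delta\leq(m+1)\kappa/35\leq0.0035$. This gives the claimed spectra. In particular, the matrices $Z_a\in W$ are linearly independent, and so there cannot be $m+1$ peaks. Finally, for a unit vector $z$ and an orthonormal basis $\{e_i\}$,
\begin{align*}
\sum_a(1-\delta_a)^2|y_a^*z|^2&\leq\sum_a|Z_az|^2=\sum_{i,a}|\langle Z_a,ze_i^*\rangle|^2\\
&\leq1.143\sum_i\langle ze_i^*,\Phi(ze_i^*)\rangle.
\end{align*}
By \eqref{eq:swap}, the last sum is $\tr\Phi(zz^*)=\rho\leq1.1$. Hence $\sum_a|y_a^*z|^2\leq1.26$. \qed
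\end{prf}

\begin{lemma}\label{lem:count}
There are exactly $m$ peaks.
\end{lemma}

\begin{prf}
Suppose the peaks are $y_1,\ldots,y_p$ with $p<m$. Write $\Pi=\Pi_0+\Pi'$, where $\Pi_0$ projects onto the span of $Z_1,\ldots,Z_p$. Then $\Pi'\neq0$. We will apply Lemma~\ref{lem:second} to the flat map
\[
\Theta(R):=\Phi(R)-\sum_a\tr(Q_aR)Q_a.
\]

First, we bound $\Theta$ from below. For a unit vector $u$, define
\[
\omega:=\sum_a|y_a^*u|^2\leq1.26,\qquad\zeta:=2.25\sqrt\omega+1.64\omega,
\]
and note that $\zeta\leq4.6$ and $\zeta^2\leq17\omega$. For a unit vector $v$, put $R=uv^*$ and $r_a=\tr(Q_aR)$, so that $\|r\|_1\leq\sqrt{1.26\omega}$. Take $S=\sum_ar_aZ_a$. By \eqref{eq:E}, $\operatorname{Re}\langle S,R\rangle\geq|r|^2-\kappa\|r\|_1$. By Lemma~\ref{lem:apart}, $\|S\|^2\leq r^*Kr\leq|r|^2+1.3\kappa\|r\|_1^2$. Therefore,
\[
\|\Pi_0R\|^2\geq2\operatorname{Re}\langle S,R\rangle-\|S\|^2\geq|r|^2-\kappa\zeta,
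\]
that is,
\begin{equation}\label{eq:lower}
\langle R,\Theta(R)\rangle\geq\|\Pi'R\|^2+\kappa|v^*u|^2-\kappa\zeta.
\end{equation}

Let $F$ be the maximum of $\langle uu^*,\Theta(uu^*)\rangle$ on the unit sphere. A Hermitian matrix of norm $1$ in the range of $\Pi'$ has an eigenvalue of modulus at least $1/\sqrt d$. Taking $u=v$ to be a corresponding eigenvector in \eqref{eq:lower} gives $F\geq1/d-3.6\kappa$. By \eqref{eq:small}, we have $F>0$ and $F\geq6.4\kappa$.

From now on, let $u$ attain $F$, and put $q_a=|y_a^*u|^2$ and $A=\Theta(uu^*)$. Then $F=f(u)-|q|^2$ and $\tr A=\rho-\omega$. By \eqref{eq:E},
\[
\langle Q_a,\Phi(uu^*)\rangle=q_a-u^*E_au+\kappa\leq q_a+1.25\kappa.
\]
Expanding $\|A\|^2$ and using $q^\top Kq\geq|q|^2$, we get
\[
\|A\|^2\geq F+\kappa\rho-2.5\kappa\omega\geq F-1.71\kappa\omega.
\]
By Lemma~\ref{lem:second}, \eqref{eq:swap} and \eqref{eq:lower}, the eigenvalues $\lambda$ of $A$ on $u^\perp$ lie in $[-\kappa\zeta,F/2]$. Each therefore satisfies $\lambda^2\leq\frac F2(\lambda+\kappa\zeta)+\kappa^2\zeta^2$. Summing,
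\[
\|A\|^2-F^2\leq\tfrac F2\big(1.1-\omega-F+\tfrac\zeta{10}\big)+1.7\kappa\omega.
\]
The last two displays combine to give
\[
F\geq0.9-0.225\sqrt\omega+(0.83-7\kappa/F)\omega.
\]
Since $\kappa/F\leq1/6.4$ and $\omega\leq1.26$, this implies $F>0.3$. But then $\kappa/F\leq1/30$, and so
\[
F\geq0.9-0.225\sqrt\omega+0.59\omega>0.87.
\]
In particular, $f(u)>0.87$. Also, $|q|^2\leq1.01-0.87$, and so $q_a<1/2$ for every $a$.

Consider the connected component of the compact set $\{f\geq0.87\}$ that contains $u$. A maximizer of $f$ on this component has $f>0.87$, so it is an interior point, and hence a peak $y_a$. By connectedness, the component contains a point $z$ with $|y_a^*z|^2=1/2$. Up to phase, $z=(y_a+v)/\sqrt2$ for a unit vector $v\perp y_a$, and
\[
zz^*=\tfrac12(Q_a+vv^*)+\tfrac12(y_av^*+vy_a^*).
\]
Lemma~\ref{lem:peak} gives $v^*\Phi(Q_a)v\leq1.25\kappa$. By \eqref{eq:swap} and the triangle inequality for the seminorm $\langle R,\Phi(R)\rangle^{1/2}$,
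\[
\sqrt{f(z)}\leq\tfrac12\sqrt{2(1+\kappa)+2.5\kappa}+\sqrt{1.25\kappa}<0.83.
\]
This contradicts $f(z)\geq0.87$. \qed
\end{prf}

\section{Duality via Rigidity}\label{sec:dual}
So far, $W$ has a basis of matrices that are nearly of rank one. We will see that flatness bounds the errors by a quadratic expression in the same errors, which forces them to vanish.

\begin{thm}\label{thm:main}
Let $d\geq2$, let $X_1,\ldots,X_r$ be pairwise unbiased ETFs in $\C^d$ of sizes $n_1,\ldots,n_r$, and suppose
\[
1<m:=d^2-\sum_{s=1}^r(n_s-1)<1.1d.
\]
Then $m\geq d$, exactly $m$ lines are unbiased to every $X_s$, and these lines form an ETF in $\C^d$.
\end{thm}

\begin{prf}
Lemma~\ref{lem:peak} gives $m\geq d$. By Lemmas~\ref{lem:apart} and~\ref{lem:count}, $Z_1,\ldots,Z_m$ is a basis for $W$, and so
\[
\Phi(R)=\sum_{a,b}H_{ab}\tr(Z_aR)Z_b
\]
for some real symmetric $H$. The eigenvalues of $\Gamma^{1/2}H\Gamma^{1/2}$ are those of $\Phi$ on $W$, namely $1$ and $\rho$. Thus, the spectrum of $H$ lies in $[0.87,1.3]$. Let $h_a=H_{aa}$, let $C$ be the off-diagonal part of $H$, and put
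\[
c:=\|C\|,\qquad\epsilon:=\sqrt{\tr\Delta},\qquad t:=1.3\kappa.
\]
Recall that $\epsilon^2\leq0.0035$, $t\leq0.013$ and $mt\leq0.143$. Our goal is to show $c=\epsilon=0$.

For Hermitian $A$ and $B$, let $A\wedge B$ denote the restriction of $A\otimes B+B\otimes A$ to the antisymmetric tensors. This product is symmetric and bilinear, and
\begin{align}
\langle A\wedge B,A'\wedge B'\rangle
&=\tr(AA')\tr(BB')-\tr(AA'BB')\nonumber\\
&\quad+\tr(AB')\tr(BA')-\tr(AB'BA').\label{eq:wedge}
\end{align}
Furthermore, $Q_a\wedge B$ depends only on the compression $B^{(a)}:=(I-Q_a)B(I-Q_a)$. In particular, $Q_a\wedge Q_a=0$ and $Q_a\wedge E_a=-Q_a\wedge D_a$. Flatness gives $\sum_{a,b}H_{ab}Z_a\wedge Z_b=0$. Substituting $Z_a=Q_a-E_a$, this becomes
\begin{equation}\label{eq:key}
\sum_aQ_a\wedge N_a=\sum_{a,b}\big(2C_{ab}Q_a\wedge E_b-H_{ab}E_a\wedge E_b\big),
\end{equation}
where
\[
N_a:=\sum_{b\neq a}C_{ab}Q_b^{(a)}+2h_aD_a,\qquad N_ay_a=0.
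\]

We start with the right-hand side of \eqref{eq:key}. We have
\begin{align*}
\Big\|\sum_{a,b}C_{ab}Q_a\otimes E_b\Big\|^2&=\tr(CKC\Delta)\leq1.143c^2\epsilon^2,\\
\Big\|\sum_{a,b}H_{ab}E_a\otimes E_b\Big\|^2&=\tr(H\Delta H\Delta)\leq1.3^2\epsilon^4.
\end{align*}
Replacing $\otimes$ with $\wedge$ at most doubles each norm, and so
\begin{equation}\label{eq:upper}
\Big\|\sum_aQ_a\wedge N_a\Big\|^2\leq\epsilon^2(4.28c+2.6\epsilon)^2\leq0.09(c^2+\epsilon^2).
\end{equation}

For a lower bound, put $\nu^2=\sum_a\|N_a\|^2$ and $M_{ab}=\tr(N_aQ_b)$. By \eqref{eq:wedge}, the left-hand side of \eqref{eq:upper} equals
\[
\sum_{a,b}K_{ab}\langle N_a,N_b\rangle+\tr M^2-2\operatorname{Re}\sum_{a\neq b}(y_a^*y_b)\,y_b^*N_aN_by_a.
\]
The first sum is at least $0.857\nu^2$. The last sum has modulus at most $\sqrt t\sum_{a,b}|N_ay_b|^2\leq1.26\sqrt t\,\nu^2$. Therefore,
\begin{equation}\label{eq:lower2}
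\Big\|\sum_aQ_a\wedge N_a\Big\|^2\geq0.56\nu^2+\tr M^2.
\end{equation}

To estimate these two terms, let $K^{(a)}$ be the Gram matrix of $\{Q_b^{(a)}\}_{b\neq a}$. Its entries are $|y_b^*(I-Q_a)y_{b'}|^2$, which lie in $[1-2t,1]$ on the diagonal and are at most $(\sqrt t+t)^2$ elsewhere. Thus,
\[
\|K^{(a)}-I\|_{\mathrm{op}}\leq2t+mt(1+\sqrt t)^2\leq0.21.
\]
Next, put $L_{ab}=2h_a\tr(D_aQ_b)$. Then $L_{aa}=0$. Since $E_a\perp Z_b$, we have $\tr(D_aQ_b)=\delta_aK_{ab}-\Delta_{ab}$, and so
\[
\|L\|\leq2.6(t\sqrt m+1)\epsilon^2\leq0.17\epsilon.
\]
Let $C_a$ be the $a$th row of $C$ with its diagonal entry deleted. The matrix $M$ has zero diagonal, and its $a$th row is otherwise $C_aK^{(a)}$ plus the corresponding row of $L$. Hence $\|M-C\|\leq0.21c+0.17\epsilon$. Since $C$ is symmetric, this also bounds the norm of the antisymmetric part of $M$, and so
\[
\tr M^2\geq-(0.21c+0.17\epsilon)^2\geq-0.073(c^2+\epsilon^2).
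\]
Similarly,
\begin{align*}
\nu^2&=\sum_aC_aK^{(a)}C_a^\top+2\langle C,L\rangle+4\sum_ah_a^2(1-\delta_a)\delta_a\\
&\geq0.79c^2-0.34c\epsilon+3\epsilon^2\geq0.62(c^2+\epsilon^2).
\end{align*}
Overall, \eqref{eq:upper} and \eqref{eq:lower2} give $0.27(c^2+\epsilon^2)\leq0.09(c^2+\epsilon^2)$. We conclude that $c=\epsilon=0$.

This means that $Q_1,\ldots,Q_m$ is a basis for $W$ and $\Phi(R)=\sum_ah_a\tr(Q_aR)Q_a$. Taking $R=I$ gives $\sum_ah_aQ_a=\rho I$. Taking $R=Q_b$ then gives
\[
\sum_ah_aK_{ab}Q_a=Q_b+\kappa I=Q_b+\frac\kappa\rho\sum_ah_aQ_a.
\]
Comparing coefficients, $K_{ab}=\kappa/\rho$ for all $a\neq b$, and $h_b=(1-\kappa/\rho)^{-1}$ for all $b$. Thus, $\{y_a\}_{a=1}^m$ is equiangular and tight. By Lemma~\ref{lem:flat}(i), it is unbiased to every $X_s$. Conversely, any unit vector that is unbiased to every $X_s$ maximizes $f$, and so it is one of these peaks. \qed
\end{prf}

Some upper bound on $m$ is necessary. The six diagonals of the icosahedron form an ETF in $\C^3$ with $m=4=\frac43d$. Their projections span the real symmetric matrices, so an unbiased vector $y$ would satisfy $\operatorname{Re}(yy^*)=I/3$. This is impossible, since $\operatorname{Re}(yy^*)$ has rank at most $2$. By contrast, a nondegenerate real flat form with no rank-one coefficient form has $m\geq\frac32d$ \cite[Corollary~2.2]{DLY}. For an example in high dimensions, take $d-1$ members of a complete set of mutually unbiased bases. Then $m=2d-1$, but at least $2d$ lines are unbiased. We have not optimized the constant $1.1$.

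\section{The Second Gap}
Theorem~\ref{thm:main} with $r=1$, together with the Naimark complement, gives the following.

\begin{cor}\label{cor:gap}
Let $1\leq k<d/10$. If there is an ETF of $d^2-d+1-k$ vectors in $\C^d$, then there is an ETF of $d+k$ vectors in $\C^k$. Consequently, there is no ETF of $d^2-d+1-k$ vectors in $\C^d$ whenever
\begin{equation}\label{eq:k}
2\leq k<\min\{d/10,\sqrt d+1\},\qquad d\neq k^2-k.
\end{equation}
For $d\geq111$, this excludes every $n$ with $d^2-d-\sqrt d<n<d^2-d$, other than $n=d^2-d+1-k$ when $d=k^2-k$.
\end{cor}

\begin{prf}
Here, $m=d+k$. Theorem~\ref{thm:main} produces an ETF of $d+k$ vectors in $\C^d$, and its Naimark complement lies in $\C^k$. If $k\geq2$, then Gerzon's bound and the Singer--Zauner gap \cite{FJM} in dimension $k$ force either $d+k=k^2$ or $d+k\leq k^2-k+1$. The latter says $k\geq\sqrt d+1$, so both contradict \eqref{eq:k}. Finally, suppose $d\geq111$ and $k<\sqrt d+1$. If $k\leq11$, then $10k<d$. If $k\geq12$, then $10k<(k-1)^2<d$. \qed
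\end{prf}

The smallest case is $(d,n)=(21,419)$. The first assertion of Corollary~\ref{cor:gap} can also be iterated to reach sizes outside of \eqref{eq:k}. For example, the nonexistence of $419$ vectors in $\C^{21}$ rules out an ETF of $157986$ vectors in $\C^{398}$. Each excluded pair $(d,n)$ also excludes its Naimark image $(n-d,n)$, and by compactness, the optimal coherence strictly exceeds the Welch bound at all of these sizes.

A unit vector has entries of constant modulus precisely when it is unbiased to the standard basis. Applying Theorem~\ref{thm:main} first with $r=1$ and $m=d$, and then with the standard basis as a second ETF (so that $m=d^2-d+2-n$), we obtain

\begin{cor}
Let $d\geq2$. Every ETF of $d^2-d+1$ vectors in $\C^d$ is unitarily equivalent to one whose entries have constant modulus. No ETF of $n$ vectors in $\C^d$ with entries of constant modulus has
\[
d^2-2d+2<n<d^2-d+1,
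\]
nor does any have $n=d^2-2d+2-k$ with $k$ as in \eqref{eq:k}.
\end{cor}

Two questions remain. First, the size $n=d^2-d$ separates the new gap from Singer's size. For $d\geq11$, we have shown that an ETF of this size must be unbiased to a regular simplex, but we do not know whether one exists. Second, our argument gives no explicit improvement on the Welch bound inside the new gap. It would be interesting to reflect the Bukh--Cox bound itself, perhaps by way of the linear program in \cite{MMP}.

\end{document}
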